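# A short proof of the characterizations of input-to-state stability for infinite-dimensional systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Mironchenko and Wirth that a forward complete control system is input-to-state stable (ISS) if and only if it has the uniform limit property, is uniformly locally stable and has bounded reachability sets. The ISS estimate is obtained directly, by bounding the state in terms of one scalar quantity. Global stability, uniform asymptotic gain and the construction of a $\mathcal{KL}$-majorant are not needed as intermediate steps. We also prove all other relations asserted in the diagram of Mironchenko and Wirth. These comprise the criteria for strong ISS, nine non-implications and, for semilinear equations with suitably regular nonlinearities, the local and Lyapunov characterizations.

## I. Introduction

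Input-to-state stability (ISS), introduced by Sontag [1], describes the dependence of a trajectory on its initial state and its input by a single estimate. For ordinary differential equations, Sontag and Wang [2] showed that this estimate is equivalent to local stability together with a weak form of attractivity. Results of this kind are called superposition theorems.

In infinite dimensions the attractivity has to be uniform. Mironchenko and Wirth [3] identified the appropriate notion, the uniform limit property (ULIM). They proved that a forward complete system is ISS if and only if it is ULIM, is uniformly locally stable (ULS) and has bounded reachability sets (BRS) [3, Theorem 5]. This is the core of their main result, a diagram of relations between stability notions [3, Theorem 4]. Later accounts are given in [4], [5], and extensions to outputs and to Lyapunov–Krasovskii functionals in [6], [7].

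The proof of the superposition theorem in [3] uses seven lemmas and a proposition. It establishes in turn a continuous bound for the reachable sets, uniform global boundedness, uniform global stability and the uniform asymptotic gain property. It then interpolates a family of decay curves and majorizes the result by a $\mathcal{KL}$-function. As far as we know, the later treatments follow the same scheme.

Our proof bypasses this chain. *From the times in the definition of ULIM we define a weight $g\in\mathcal K_\infty$, and we show directly that for some $\alpha\in\mathcal K_\infty$*

$$\|\phi(t,x,u)\|\le \alpha\big(g(\|x\|)e^{-t}+\|u\|\big). \tag{1}$$

To obtain (1), it suffices to check that the state is small when the argument of $\alpha$ is small, and bounded when this argument is bounded. One elementary inequality, (11) below, reduces the first claim to ULS and the second to BRS.

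The form of (1) is suggested by Sontag's $\mathcal{KL}$-lemma [8, Proposition 7], which shows that every ISS estimate can be written in this way. We do not use that lemma. The boundedness step uses the last-exit-time argument of [3, Proposition 10]. The new point is to choose the weight *before* any global stability or convergence is known, which makes the intermediate properties unnecessary.

Section II contains the definitions and Section III the statements. The proof of the superposition theorem is complete at the end of Section IV. Sections V–VII treat the rest of the diagram, including the two equivalences that [3] quotes from [9], [10]. No result of stability theory is assumed.

## II. Preliminaries

**Notation.** We write $\mathbb R_+=[0,\infty)$, $\mathbb N=\{1,2,\dots\}$ and $s_+=\max\{s,0\}$. All norms are denoted by $\|\cdot\|$, and $B_r$ is the *closed* ball of radius $r$ about $0$ in the state space.

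The class $\mathcal K$ consists of the continuous, strictly increasing maps $\mathbb R_+\to\mathbb R_+$ that vanish at $0$, and $\mathcal K_\infty$ of its unbounded members. The class $\mathcal L$ consists of the continuous maps that decrease strictly to $0$. A continuous function $\beta$ is in $\mathcal{KL}$ if $\beta(\cdot,t)\in\mathcal K$ for $t\ge0$ and $\beta(r,\cdot)\in\mathcal L$ for $r>0$.

**Definition 1.** A *forward complete system* $\Sigma=(X,\mathcal U,\phi)$ consists of a normed space $X$, a set $\mathcal U\ni0$ of input functions on $\mathbb R_+$ equipped with a norm, and a map $\phi:\mathbb R_+\times X\times\mathcal U\to X$. For all $x\in X$, $u\in\mathcal U$ and $s,t\ge0$ we require that

- $u(s+\cdot)\in\mathcal U$ and $\|u(s+\cdot)\|\le\|u\|$;
- $\phi(\cdot,x,u)$ is continuous and $\phi(0,x,u)=x$;
- $\phi(s+t,x,u)=\phi\big(t,\phi(s,x,u),u(s+\cdot)\big)$.

Thus the part of a trajectory after time $s$ is again a trajectory, with an input of no larger norm. We call passing to it *restarting at $s$*. The causality and concatenation axioms of [3] are not needed for general systems.

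A special case is the semilinear equation

$$\dot x=Ax+f(x,u). \tag{2}$$

Here $X$ is a Banach space and $A$ generates a strongly continuous semigroup $T$. The inputs are the bounded, piecewise continuous, right-continuous functions with values in a normed space $U$, with the supremum norm. Solutions are mild, that is,

$$x(t)=T(t)x(0)+\int_0^tT(t-s)f(x(s),u(s))\,ds. \tag{3}$$

**Assumption 1.** The map $f:X\times U\to X$ is continuous in its second argument. It is Lipschitz in its first argument on bounded subsets of $X$, uniformly in the second argument.

Under this assumption $f$ is jointly continuous, and (3) has unique local solutions which extend as long as they remain bounded [11, Section 4.3]. We consider only forward complete equations (2). At times we also require that for some $\kappa\in\mathcal K$

$$\|f(x,v)-f(x,0)\|\le\kappa(\|v\|). \tag{4}$$

We say that (4) holds *locally* if it holds for $\|x\|,\|v\|\le\rho$ with some $\rho>0$, and *globally* if it holds on $X\times U$.

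### A. Stability notions

**Definition 2.** The system $\Sigma$

- has *bounded reachability sets* (BRS) if $\phi$ is bounded on bounded subsets of $\mathbb R_+\times X\times\mathcal U$;
- is *continuous at the equilibrium point* (CEP) if for all $\varepsilon,h>0$ there is $\delta>0$ such that $\|\phi(t,x,u)\|\le\varepsilon$ whenever $t\le h$ and $\|x\|,\|u\|\le\delta$;
- is *uniformly globally stable* (UGS) if there are $\sigma,\gamma\in\mathcal K_\infty$ such that for all $t,x,u$
$$\|\phi(t,x,u)\|\le\sigma(\|x\|)+\gamma(\|u\|); \tag{5}$$
- is *uniformly locally stable* (ULS) if such an estimate holds for all $t\ge0$ and $\|x\|,\|u\|\le r$, with some $r>0$.

Clearly, ULS implies

$$\forall\varepsilon>0\ \exists\delta>0:\quad \|x\|,\|u\|\le\delta\ \Rightarrow\ \sup_{t\ge0}\|\phi(t,x,u)\|\le\varepsilon. \tag{6}$$

### B. Attractivity properties

The *running minimum* of a trajectory is

$$m(t,x,u):=\min_{0\le s\le t}\|\phi(s,x,u)\|.$$

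It is nonincreasing in $t$, and it exceeds neither $\|x\|$ nor $\|\phi(t,x,u)\|$.

**Definition 3.** The system has the *asymptotic gain property* (AG) if there is $\gamma\in\mathcal K_\infty$ such that for all $\varepsilon>0$, $x$ and $u$ there is $\tau$ with

$$t\ge\tau\ \Rightarrow\ \|\phi(t,x,u)\|\le\varepsilon+\gamma(\|u\|). \tag{7}$$

The property is *strong* (sAG) if $\tau$ depends only on $\varepsilon$ and $x$. It is *uniform* (UAG) if $\tau$ depends only on $\varepsilon$ and an upper bound for $\|x\|$. Replacing $\|\phi(t,x,u)\|$ by $m(t,x,u)$ in (7) defines the *limit property* (LIM) and its strong and uniform versions (sLIM and ULIM).

These are the notions of [3], with the limit properties written in terms of $m$, as in [12]. Gains in $\mathcal K\cup\{0\}$, which [3] admits, can always be enlarged to gains in $\mathcal K_\infty$.

### C. Input-to-state stability

**Definition 4.** The system is *ISS* if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that for all $t,x,u$

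$$\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\gamma(\|u\|). \tag{8}$$

It is *locally ISS* (LISS) if such an estimate holds for all $t\ge0$ and $\|x\|,\|u\|\le r$, with some $r>0$. It is *strongly ISS* (sISS) if (8) holds for all $t,x,u$ with a nonnegative function $\beta(x,t)$ in place of $\beta(\|x\|,t)$, where $\beta(x,\cdot)\in\mathcal L$ for $x\ne0$ and $\beta(x,t)\le\sigma(\|x\|)$ for some $\sigma\in\mathcal K_\infty$.

We call $\Sigma$ *0-ULS*, *0-UAS* or *0-UGAS* if the undisturbed system $(X,\{0\},\phi)$ is ULS, LISS or ISS, respectively. It is *0-GAS* if it is 0-ULS and $\phi(t,x,0)\to0$ as $t\to\infty$ for each $x$.

**Definition 5.** A continuous $V:X\to\mathbb R_+$ is an *ISS Lyapunov function* if there are $\psi_1,\psi_2,\alpha,\sigma\in\mathcal K_\infty$ such that, for all $x$ and $u$, we have $\psi_1(\|x\|)\le V(x)\le\psi_2(\|x\|)$ and

$$\dot V_u(x):=\limsup_{h\downarrow0}\frac{V(\phi(h,x,u))-V(x)}{h}\le-\alpha(\|x\|)+\sigma(\|u\|). \tag{9}$$

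## III. Main result

The following theorem lists the assertions of [3, Theorem 4 and Figure 2].

**Theorem 1.** *For forward complete systems with the BRS and CEP properties, the following statements hold.*

**(a)** ISS ⇔ UAG ⇔ ULIM ∧ UGS ⇔ ULIM ∧ ULS.

**(b)** sISS ⇔ sAG ∧ UGS ⇔ sLIM ∧ UGS, *and* AG ∧ UGS ⇔ LIM ∧ UGS.

**(c)** *There are two chains of implications:*

- ISS ⇒ sISS ⇒ AG ∧ UGS ⇒ AG ∧ ULS ⇒ AG ∧ 0-ULS ⇔ AG ∧ 0-GAS;
- ISS ⇒ AG ∧ 0-UGAS ⇒ AG ∧ 0-UAS ⇒ AG ∧ 0-ULS.

**(d)** *Each of the following implications, numbered as in* [3], *fails for some system of this class.*

| | Hypothesis | Conclusion | Counterexample |
|---|---|---|---|
| (i) | AG ∧ 0-ULS | AG ∧ 0-UAS | $\mathcal S^1$ |
| (ii) | AG ∧ 0-UAS | AG ∧ 0-UGAS | $\mathcal S^3$ |
| (iii) | AG ∧ 0-UGAS | ISS | $\mathcal S^2$ |
| (iv) | AG ∧ 0-UGAS | sISS | $\mathcal S^2$ |
| (v) | sISS | AG ∧ 0-UGAS | $\mathcal S^1$ |
| (vi) | AG ∧ 0-UAS | AG ∧ UGS | $\mathcal S^2$ |
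| (vii) | AG ∧ UGS | AG ∧ 0-UAS | $\mathcal S^1$ |
| (viii) | AG ∧ ULS | AG ∧ UGS | $\mathcal S^2$ |
| (ix) | sISS | ISS | $\mathcal S^1$ |

**(e)** *Let the system be given by* (2) *and satisfy Assumption 1.*

- *If* (4) *holds locally, then* ULIM ∧ 0-ULS ⇔ ULIM ∧ ULS, *and* AG ∧ 0-UAS ⇔ AG ∧ LISS.
- *If* (4) *holds globally, then ISS is equivalent to the existence of an ISS Lyapunov function that is Lipschitz on bounded sets.*

*Proof.* Part (a) is contained in Theorem 2, and (b) is Theorem 4. Part (c) follows from the definitions; note that AG with $u=0$ gives $\phi(t,x,0)\to0$. The systems in (d) are constructed in Section VI. Part (e) follows from Propositions 5 and 6. ∎

**Remark 1.** The local form of (4) is condition "$\diamondsuit$" of [3]. For the Lyapunov equivalence, [3] assumes that $f(x,\cdot)$ is Lipschitz on bounded sets, uniformly in $x\in X$. By Lemma 1 below, this implies the global form of (4). The Lipschitz continuity of $V$ in [3] has to be understood on bounded sets: for $\dot x=-\tanh x$, a globally Lipschitz $V$ has bounded $\dot V$ and so violates (9).

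The two arrows with question marks in [3, Figure 2] assert nothing and are not treated here. See [12] for related counterexamples.

The central part of Theorem 1 is the superposition theorem. Items (i)–(iv) below are those of [3, Theorem 5].

**Theorem 2.** *For a forward complete system $\Sigma$, the following are equivalent:*

- (i) *$\Sigma$ is ISS;*
- (ii) *$\Sigma$ is UAG, CEP and BRS;*
- (iii) *$\Sigma$ is ULIM, ULS and BRS;*
- (iv) *$\Sigma$ is ULIM and UGS;*
- (v) *there are $\alpha,g\in\mathcal K_\infty$ such that* (1) *holds for all $t,x,u$.*

*Proof.* Since $\alpha(a+b)\le\alpha(2a)+\alpha(2b)$, (v) gives (i) with $\beta(r,t)=\alpha(2g(r)e^{-t})$ and $\gamma(r)=\alpha(2r)$.

The estimate (8) gives UGS with $\sigma=\beta(\cdot,0)$, and it gives UAG because $\beta(r,t)\to0$. Moreover, UGS implies ULS, CEP and BRS, while UAG implies ULIM. Hence (i) ⇒ (ii) and (i) ⇒ (iv) ⇒ (iii).

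Both (ii) and (iii) imply ULIM, BRS and (6). Only (6) under (ii) needs an argument. Given $\varepsilon$, UAG provides $\tau>0$ such that $\|\phi(t,x,u)\|\le\varepsilon$ whenever $t\ge\tau$, $\|x\|\le1$ and $\gamma(\|u\|)\le\varepsilon/2$. By CEP, the same bound holds on $[0,\tau]$ for all sufficiently small $x$ and $u$.

Proposition 3 below therefore yields (ii) ⇒ (v) and (iii) ⇒ (v). ∎

## IV. Characterization of ISS

We need one standard fact about functions of one variable.

**Lemma 1.** *If $a:\mathbb R_+\to\mathbb R_+$ is nondecreasing and $a(r)\to0$ as $r\downarrow0$, then $a\le\alpha$ for some $\alpha\in\mathcal K_\infty$.*

*Proof.* The function $\alpha(r):=r+\int_1^2a(\lambda r)\,d\lambda$ is strictly increasing and lies between $r+a(r)$ and $r+a(2r)$. For $r>0$ it equals $r+\frac1r\int_r^{2r}a(s)\,ds$, so it is continuous there as well as at $0$. ∎

**Proposition 3.** *If a forward complete system is ULIM and BRS and satisfies* (6), *then* (1) *holds for some $\alpha,g\in\mathcal K_\infty$.*

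*Proof.* **Step 1: the weight.** By ULIM there are $\gamma\in\mathcal K_\infty$ and times $0\le\tau_1\le\tau_2\le\cdots$ such that for all $n\in\mathbb N$ and $u\in\mathcal U$

$$\|x\|\le n,\ \ t\ge\tau_n\quad\Rightarrow\quad m(t,x,u)\le\tfrac1n+\gamma(\|u\|). \tag{10}$$

By Lemma 1, choose $g\in\mathcal K_\infty$ with $g(r)\ge r\exp(\tau_{\lfloor r\rfloor+1})$, and put

$$p=p(t,x,u):=g(\|x\|)e^{-t}+\|u\|.$$

Then for all $t,x,u$ and *every* $n\in\mathbb N$

$$m(t,x,u)\le\tfrac1n+\gamma(p)+e^{\tau_n}p. \tag{11}$$

Indeed, let $k=\lfloor\|x\|\rfloor+1$. If $t\ge\tau_n+\tau_k$, apply (10) with the index $\max\{n,k\}$. Otherwise $m(t,x,u)\le\|x\|\le g(\|x\|)e^{-\tau_k}\le e^{\tau_n}p$.

Now consider the nondecreasing function

$$a(c):=\sup\{\|\phi(t,x,u)\|:\ p(t,x,u)\le c\},\qquad c\ge0.$$

By definition $\|\phi(t,x,u)\|\le a(p)$. Hence (1) follows from Lemma 1 once we know that $a$ tends to $0$ at $0$ and is finite.

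**Step 2: $a(c)\to0$ as $c\downarrow0$.** Given $\varepsilon>0$, take $\delta$ from (6). Choose first $n$ and then $c\in(0,\delta]$ with $\frac1n+\gamma(c)+e^{\tau_n}c\le\delta$. If $p(t,x,u)\le c$, then $\|u\|\le\delta$, and by (11) the trajectory lies in $B_\delta$ at some time $s\le t$. Restarting at $s$ gives $\|\phi(t,x,u)\|\le\varepsilon$. Thus $a(c)\le\varepsilon$.

**Step 3: $a(c)<\infty$.** Fix an integer $N>1+\gamma(c)+e^{\tau_1}c$. Suppose that $p(t,x,u)\le c$ and $\|\phi(t,x,u)\|>N$. By (11) with $n=1$ we have $m(t,x,u)<N$. So there is a last time $s\le t$ with $\|\phi(s,x,u)\|=N$.

On $[s,t]$ the norm of the trajectory is at least $N>\frac1N+\gamma(c)$. Restarting at $s$ and using (10) with $n=N$, we conclude that $t-s<\tau_N$. Therefore $\phi(t,x,u)$ is reached from $B_N$ within time $\tau_N$ by an input of norm at most $c$. By BRS, such states form a bounded set. ∎

This completes the proof of Theorem 2.

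**Remark 2.** In [4, Theorem 2.7] the limit estimate for $\|x\|\le r$ is required only for inputs with $\|u\|\le r$. This version is covered as well. For the remaining inputs we have $m(t,x,u)\le\|x\|\le\|u\|$, so ULIM holds with the gain $\gamma+\mathrm{id}$.

## V. Strong ISS

The case distinction behind (11) also gives a formula for the transient bound in the definition of sISS.

**Theorem 4.** *For a forward complete system,* sISS ⇔ sAG ∧ UGS ⇔ sLIM ∧ UGS, *and* AG ∧ UGS ⇔ LIM ∧ UGS.

*Proof.* The implications from left to right follow from the definitions. For the converses, let $\gamma$ be a common gain for UGS and the limit property in question. Restarting where the running minimum is attained gives $\|\phi(t,x,u)\|\le\sigma(m(t,x,u))+\gamma(\|u\|)$. With $\tilde\gamma:=\sigma\circ(2\gamma)+\gamma$ we obtain, for each $b\ge0$,

$$m(t,x,u)\le b+\gamma(\|u\|)\quad\Rightarrow\quad\|\phi(t,x,u)\|\le\sigma(2b)+\tilde\gamma(\|u\|). \tag{12}$$

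Taking $b$ small shows that LIM ∧ UGS implies AG.

Now assume sLIM. For $x\ne0$ choose times $\tau_n(x)\ge0$ such that $m(t,x,u)\le\|x\|/n+\gamma(\|u\|)$ for all $u$ and all $t\ge\tau_n(x)$. We may take $\tau_1(x)=0$. Put $b(0,t):=0$ and

$$b(x,t):=\|x\|\,\inf_{n\in\mathbb N}\Big(\tfrac1n+e^{\tau_n(x)-t}\Big)\le2\|x\|.$$

Then $m(t,x,u)\le b(x,t)+\gamma(\|u\|)$. Indeed, for indices with $t\ge\tau_n(x)$ we use the choice of $\tau_n(x)$, and for the others we use $m\le\|x\|$.

In the variable $z=e^{-t}$, the infimum is taken over affine functions that are positive on $(0,\infty)$ and have slope at least $1$. It is therefore strictly increasing and concave, hence continuous, on $(0,\infty)$. It tends to $0$ as $z\downarrow0$. Thus $b(x,\cdot)\in\mathcal L$ for $x\neq0$, and (12) gives sISS with $\beta(x,t):=\sigma(2b(x,t))\le\sigma(4\|x\|)$. ∎

## VI. Counterexamples

All examples have the form (2) with $A=0$ and $U=\mathbb R$. We denote by $c_0$ the space of real null sequences with the supremum norm, and by $\mathbf e_k$ its unit vectors.

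**Example 1.** Let $\mathcal S^1$ be the standard diagonal system $\dot y_k=-y_k/k$, $k\in\mathbb N$, on $c_0$. The input has no effect, and $y_k(t)=e^{-t/k}y_k(0)$. Since $y(0)\in c_0$, the norm $\|y(t)\|$ decreases to $0$. Thus $\mathcal S^1$ is UGS and sAG, and hence BRS, CEP and sISS. It is not 0-UAS, because $\sup_ke^{-t/k}=1$ for every $t$. This proves items (i), (v), (vii) and (ix) of Theorem 1(d). □

As in [3], the nonlinear examples use ever slower modes to produce ever higher peaks. Saturating the coupling makes the peaks explicit and the BRS property immediate.

**Example 2.** Let $\mathcal S^2$ have the state $z=(x,y)\in c_0\times c_0$, with the maximum norm, and the dynamics

$$\dot x_k=(a_k-1)x_k,\qquad \dot y_k=\big(a_k-2-\tfrac1k\big)y_k,\qquad a_k:=\min\{|y_k|,|u|,2\}. \tag{13}$$

The right-hand side satisfies Assumption 1 and has norm at most $3\|z\|$, so the system is forward complete. From $a_k\le2$ we get

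$$|x_k(t)|\le e^t|x_k(0)|,\qquad |y_k(t)|\le e^{-t/k}|y_k(0)|.$$

This gives BRS, CEP and $\|y(t)\|\to0$. If $u=0$ or $\|y(0)\|\le\frac12$, then $a_k\le\frac12$ for all $k$ and all times, and so

$$\|z(t)\|\le e^{-t/2}\|z(0)\|. \tag{14}$$

Hence $\mathcal S^2$ is 0-UGAS and ULS. Every trajectory eventually satisfies $\|y(t)\|\le\frac12$, and then tends to $0$ by (14). So $\mathcal S^2$ is AG.

Now take $u\equiv2$ and $z(0)=(\mathbf e_k,6\mathbf e_k)$. On $[0,k]$ the solution has $y_k(t)=6e^{-t/k}>2$, $a_k=2$ and $x_k(t)=e^t$. Thus $\|z(0)\|=6$ and $\|z(k)\|\ge e^k$. Consequently $\mathcal S^2$ is not UGS, and so it is neither sISS nor ISS. This proves items (iii), (iv), (vi) and (viii).

Finally, let $\mathcal S^3$ be (13) with $a_k:=\min\{|y_k|,2\}$. The same estimates hold, except that (14) is now guaranteed only for $\|y(0)\|\le\frac12$. So $\mathcal S^3$ is BRS, CEP, AG and 0-UAS. The peaks above now occur with zero input, so it is not 0-UGAS. This proves item (ii). □

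## VII. Differential equations in Banach spaces

Throughout this section, (2) is forward complete and satisfies Assumption 1.

**Lemma 2.** *For all $R,h>0$ there is $C=C(R,h)$ with the following property. If $t\le h$ and both $\phi(\cdot,x,u)$ and $\phi(\cdot,y,v)$ stay in $B_R$ on $[0,t]$, then*

$$\|\phi(t,x,u)-\phi(t,y,v)\|\le C\big(\|x-y\|+\Delta\big),\qquad \Delta:=\sup_{s\le t,\ z\in B_R}\|f(z,u(s))-f(z,v(s))\|.$$

*Proof.* Let $M$ bound $\|T(\cdot)\|$ on $[0,h]$, and let $L$ be the Lipschitz constant of $f$ on $B_R$. By (3), the distance $d$ between the two solutions satisfies $d(s)\le M\|x-y\|+Mh\Delta+ML\int_0^sd$ for $s\le t$. Grönwall's inequality gives the claim with $C=M(1+h)e^{MLh}$. ∎

### A. Local ISS

The first assertion below is due to Mironchenko [9], who proved it with Lyapunov functions. We use the classical trajectory argument for total stability instead (cf. [13]).

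**Proposition 5.** *Let* (4) *hold locally. Then 0-UAS is equivalent to LISS. If* (2) *is also BRS, then* ULIM ∧ 0-ULS ⇔ ULIM ∧ ULS.

*Proof.* LISS clearly implies 0-UAS. Conversely, let $\|\phi(t,x,0)\|\le\beta(\|x\|,t)$ for $x\in B_r$. Shrink $r$ so that $R:=r+\beta(r,0)\le\rho$, and put $C_n:=C(R,n)$. Suppose that $t\le n$, that $\|u\|\le r$, and that $\phi(\cdot,x,u)$ stays in $B_r$ on $[0,t]$. Comparing with $\phi(\cdot,x,0)$ by Lemma 2, we get

$$\|\phi(t,x,u)\|\le\beta(\|x\|,t)+C_n\kappa(\|u\|). \tag{15}$$

We first prove (6). Given $\varepsilon\in(0,r]$, choose successively $q\in(0,\varepsilon/2]$, $n\in\mathbb N$ and $\delta\in(0,q]$ with

$$\beta(q,0)\le\varepsilon/2,\qquad\beta(q,n)\le q/2,\qquad C_n\kappa(\delta)\le q/2.$$

Let $\|x\|\le q$ and $\|u\|\le\delta$. At a first time $t\le n$ with $\|\phi(t,x,u)\|=\varepsilon$, (15) would give $\varepsilon\le\varepsilon/2+q/2<\varepsilon$. So the trajectory stays in $B_\varepsilon$ on $[0,n]$, and (15) yields $\phi(n,x,u)\in B_q$. Restarting at $n,2n,\dots$ proves (6).

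Now take the $\delta$ that belongs to $\varepsilon=r$, and let $\|x\|,\|u\|\le\delta$. For each $n$, apply (15) directly if $t\le n$, and after restarting at $t-n$ otherwise. This gives

$$\|\phi(t,x,u)\|\le\beta(\|x\|,t)+\inf_{n\in\mathbb N}\big(\beta(r,n)+C_n\kappa(\|u\|)\big).$$

The last term is nondecreasing in $\|u\|$ and tends to $0$ with $\|u\|$. Lemma 1 yields LISS.

Finally, let (2) be ULIM, 0-ULS and BRS. Theorem 2, applied to $(X,\{0\},\phi)$, shows that it is 0-UGAS. Hence it is LISS and in particular ULS. The converse is trivial. ∎

### B. ISS Lyapunov functions

Under the Lipschitz hypothesis recalled in Remark 1, the next result was proved in [10] by means of an auxiliary feedback system. Converse theorems for broader classes of systems are given in [14]. We use the familiar weighted series of truncated suprema (see [15, Section 3.4]), and give each term its own constant bound on the input. No feedback is then required.

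**Proposition 6.** *Let* (4) *hold globally. Then* (2) *is ISS if and only if it has an ISS Lyapunov function that is Lipschitz on bounded sets.*

*Proof.* **Sufficiency.** We use the elementary fact that a continuous function with nonpositive upper right Dini derivative on an interval is nonincreasing there. Put $w(t):=V(\phi(t,x,u))$ and $\chi:=\alpha^{-1}(2\sigma(\|u\|))$. Whenever $\|\phi(t,x,u)\|\ge\chi$, the Dini derivative of $w$ is at most $-\frac12\alpha(\|\phi(t,x,u)\|)$ by (9).

In particular, $w$ cannot increase while it exceeds $\psi_2(\chi)$. So $w\le\max\{\psi_2(\|x\|),\psi_2(\chi)\}$, which gives UGS. If $m(t,x,u)>\varepsilon+\chi$, then $0\le w(t)\le\psi_2(\|x\|)-\frac t2\alpha(\varepsilon)$. This bounds $t$ and gives ULIM. Theorem 2 yields ISS.

**Necessity.** Assume (8). For $k\in\mathbb Z$ define

$$V_k(x):=\sup\big\{e^t\big(\|\phi(t,x,v)\|-2^k\big)_+:\ t\ge0,\ v\in\mathcal U,\ \gamma(\|v\|)\le2^{k-1}\big\}.$$

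For $x\in B_R$ the trajectories in this supremum are uniformly bounded, and times with $\beta(R,t)\le2^{k-1}$ contribute nothing. Hence $V_k$ is finite and, by Lemma 2, Lipschitz on $B_R$. For all large $k$ it vanishes on $B_R$. Also $V_k(0)=0$ and $V_k(x)\ge(\|x\|-2^k)_+$. Using $u$ on $[0,h)$ and $v(\cdot-h)$ afterwards shows that

$$\gamma(\|u\|)\le2^{k-1}\quad\Rightarrow\quad V_k(\phi(h,x,u))\le e^{-h}V_k(x). \tag{16}$$

Choose a nondecreasing $\ell:\mathbb R_+\to[1,\infty)$ such that $\ell(r)$ is a Lipschitz constant on $B_{r+1}$ for the finitely many $V_k$ with $|k|\le r$. Then *every* $V_k$ is Lipschitz on $B_{r+1}$ with constant $\ell(\max\{|k|,r\})\le\ell(|k|)\ell(r)$. Set

$$V:=\sum_{k\in\mathbb Z}c_kV_k,\qquad c_k:=\begin{cases}2^k/\ell(|k|),&k<0,\\ \ell(2^{k+2})^2,&k\ge0.\end{cases}$$

On a given ball only finitely many terms with $k\ge0$ are nonzero, and $\sum_{k<0}c_k\ell(|k|)=1$. So $V$ is finite and Lipschitz on bounded sets, with $V(0)=0$. Lemma 1 provides the upper bound $\psi_2$. A lower bound is the $\mathcal K_\infty$-function $\psi_1(r):=\sum_kc_k(r-2^k)_+$.

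If $2^{k+1}\le\|x\|\le2^{k+2}$ with $k\ge0$, then $V(x)\ge c_k\ge\ell(\|x\|)^2$. Thus for all $x$

$$\ell(\|x\|)\le\ell(2)+\sqrt{V(x)}. \tag{17}$$

Fix $x$ and $u$, and put $d(h):=\|\phi(h,x,u)-\phi(h,x,0)\|$. By (3), the continuity of $f$ and the right-continuity of $u$,

$$\lim_{h\downarrow0}\frac{d(h)}h=\|f(x,u(0))-f(x,0)\|\le\kappa(\|u\|).$$

For small $h$ both states lie in $B_{\|x\|+1}$. Then (16) for the zero input gives, for all $k$,

$$V_k(\phi(h,x,u))\le e^{-h}V_k(x)+\ell(|k|)\,\ell(\|x\|)\,d(h).$$

We use this estimate when $2^{k-1}<\gamma(\|u\|)$, and (16) otherwise. Summing over $k$ and then letting $h\downarrow0$ in the difference quotient, we obtain

$$\dot V_u(x)\le-V(x)+\ell(\|x\|)\,\eta(\|u\|),\qquad\eta(s):=\kappa(s)\sum_{k:\ 2^{k-1}<\gamma(s)}c_k\ell(|k|).$$

The function $\eta$ is finite and nondecreasing, and it tends to $0$ at $0$. By (17) and Young's inequality,

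$$\dot V_u(x)\le-\tfrac12V(x)+\ell(2)\eta(\|u\|)+\tfrac12\eta(\|u\|)^2.$$

This gives (9) with $\alpha=\psi_1/2$ and with $\sigma$ from Lemma 1. ∎

## VIII. Conclusion and relation to previous results

For forward complete systems, the superposition theorem reduces to inequality (11), one application of local stability and one application of BRS. The resulting estimate is already in Sontag's exponential form, and only functions of one variable have to be majorized.

The characterizations themselves are due to Mironchenko and Wirth [3], [10] and Mironchenko [9], and extend those of Sontag and Wang [2]. Besides the last-exit-time argument, we have kept three small steps from [3]. The averaging in Lemma 1 appears in the proof of its Proposition 10, the derivation of (6) from UAG and CEP is that of its Lemma 6, and (12) is the estimate behind its Lemma 7.

Other constructions of $\mathcal{KL}$-bounds from functions of one variable can be found in [8] and [15, Chapter 2]. They start from global stability and uniform convergence, whereas in Proposition 3 both are consequences of the final estimate.
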